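# Short Proofs of Convergence and Privacy Under Inherent Communication Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ma, Spurgeon, Li and Chen recently analysed a distributed Linear Quadratic Regulator (LQR) whose channel noise conceals the agents' weighting ratios. This paper gives short proofs of their convergence and privacy theorems, for path-loss exponents $1<\alpha\le2$. For a summable penalty sequence $c(t)$, almost sure and mean-square convergence is obtained by summing the increments of the state. The privacy budget is obtained, with smaller constants, from one relative-entropy computation and the inequality $e^u\ge1+u$. Like the original argument, this proof compares adjacent databases along a common state history. That restriction cannot be dropped. When each database drives its own closed loop, as in the standard definition of differential privacy, the stated budget fails, and some admissible penalty sequences reveal the ratio almost surely. For the standard definition, it is proved that if $\sum_t t\,c(t)<\infty$, then every $\delta>0$ is attained over the infinite horizon with a finite, non-explicit $\epsilon$.

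*Index Terms—* Cooperative control, differential privacy, communication noise, relative entropy.

## I. Introduction

Agents that keep a formation must broadcast their states, and an eavesdropper can use these broadcasts to learn how each agent is tuned. Differential privacy (DP) [3] measures such leakage. In consensus problems it is commonly enforced by adding designed noise [4], [5]. In wireless learning, the noise of the channel has been used instead [6].

Ma, Spurgeon, Li and Chen brought the latter idea to cooperative control [2]. In [1] they treated a fading channel and took the LQR weighting ratios as the private data. Their main result has a convergence part [1, Theorem 1 and Proposition 1] and a privacy part [1, Theorem 2].

The convergence proof in [1] builds an auxiliary martingale from infinite matrix products, applies a lemma from [7], and needs a separate drift argument for $\alpha<2$. The privacy proof truncates a random sensitivity, calibrates a Gaussian mechanism [8] on each link, and then composes over links, agents and time. These proofs, and their precursors in [2], are the only ones known to the author. The question addressed here is: *how little of this machinery do the two conclusions require?*

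The contributions are threefold.

1. **Convergence from summable increments.** For $1<\alpha\le2$ and summable $c(t)$, the trajectory is shown to have finite length. No martingale, spectral estimate, tree assumption or case distinction is used (Theorem 1).

2. **The privacy budget from one expectation.** For the common-history comparison made in the proof of [1, Theorem 2], the budget of that theorem follows from the mean of a log-likelihood ratio. No truncation, Gaussian tail bound or composition theorem is used, and one term disappears from each of $\epsilon$ and $\delta$ (Theorem 2).

3. **The scope of the privacy theorem.** Read as a statement about two separate closed loops, [1, Theorem 2] is false (Section IV), so it is not proved here in that reading. Its qualitative conclusion is recovered under the condition $\sum_t t\,c(t)<\infty$ (Theorem 3). This repair is longer, and Theorems 1 and 2 do not depend on it.

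The tools are classical. Theorem 1 is a discrete Grönwall argument. Relative entropy was studied as a privacy measure in [9], [10]. A linear bound on the DP slack $\delta$ in terms of relative entropy, with the sharp constant, is due to Sason and Verdú [11, Theorem 30]; the weaker form needed here is proved in one line. Controlling the sensitivity by the mean-square tracking error is an idea of [1]. Theorem 3 adapts the change of variables between runs used in [4], [5]. The comparison of ratios with gradients in [1, Theorem 3] is a separate matter and is not considered.

Section II sets up the model, Section III contains the main results, Section IV gives the counterexamples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $|V|_2=(\mathbb E\|V\|^2)^{1/2}$ for a random vector $V$. The standard normal tail function is $\mathcal Q$, the Kronecker product is $\otimes$, and $\operatorname{Lip}$ denotes a Lipschitz constant. Dropping agent or link indices stacks the corresponding vectors.

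## II. Problem Formulation and Preliminaries

### A. Multi-agent Systems

Consider $N\ge2$ agents on a connected undirected graph with $N_{\mathcal E}$ edges and neighbour sets $\mathcal N_i$. In [1] the graph is a tree. Agent $i$ has state $x_i(t)\in\mathbb R^n$, and $x(0)$ is deterministic. For prescribed offsets $d_{ij}=-d_{ji}$, the tracking errors are $\xi_{ij}=x_i-x_j-d_{ij}$. The vectors $\xi$ and $d$ have one block per edge.

### B. Communication Noise Model

On the link from $j$ to $i$, the transmitted signal and the equalised received signal are
$$
y_{ij}=x_j+w_{ij},\qquad \hat x_{ij}=y_{ij}+\|x_i-x_j\|^{\alpha/2}\omega_{ij},\qquad \omega_{ij}=\frac{\zeta_{ij}}{C_0\mathcal X_{ij}}. \tag{1}
$$
Here $1<\alpha\le2$ and $C_0>0$. The transmitter noise is $w_{ij}(t)\sim\mathcal N(0,s_j\mathbf I)$ and the receiver noise is $\zeta_{ij}(t)\sim\mathcal N(0,z_i\mathbf I)$, with $s_j,z_i>0$. The shadowing satisfies $\ln\mathcal X_{ij}(t)\sim\mathcal N(0,\sigma^2)$, with $\sigma=\frac{\ln10}{20}\sigma_{dB}\ge0$. All these variables are independent over links and time, and of each other.

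The eavesdropper is located at the transmitters and records $y(0),y(1),\ldots$

Given the past, the errors $\eta_{ij}=\hat x_{ij}-x_j$ are centred and uncorrelated. Since $\mathbb E\,\mathcal X_{ij}^{-2}=e^{2\sigma^2}$,
$$
\mathbb E\|\eta_{ij}\|^2=ns_j+nz_ie^{2\sigma^2}C_0^{-2}\,\mathbb E\|\xi_{ij}+d_{ij}\|^\alpha. \tag{2}
$$

### C. Finite-Horizon LQR-Based Cooperative Control

The weights $Q_i,R_i$ are positive definite diagonal matrices taken from finite sets, and $S_i=R_i^{-1}Q_i$. For a public penalty sequence $c(t)>0$ and prediction horizon $T$, Algorithm 1 of [1] is
$$
x_i(t+1)=x_i(t)+c(t)K_{i,t}v_i(t),\qquad v_i=\sum_{j\in\mathcal N_i}(\hat x_{ij}+d_{ij}-x_i)=\sum_{j\in\mathcal N_i}(\eta_{ij}-\xi_{ij}). \tag{3}
$$
The gain $K_{i,t}$ is the first $n\times n$ block of
$$
\big(\mathbf I+c(t)|\mathcal N_i|\,\Gamma^\top\Gamma\otimes S_i\big)^{-1}\big(\Gamma^\top\mathbf 1\otimes S_i\big),
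$$
where $\Gamma$ is the $T\times T$ lower triangular matrix of ones. The inverted matrix is $\succeq\mathbf I$, so $\|K_{i,t}\|\le T^{3/2}\|S_i\|$ for every value of $c(t)$. The gain is diagonal and tends to $TS_i$ as $c(t)\to0$.

### D. On Differential Privacy

A database is a tuple $D=(S_1,\ldots,S_N)$. Two databases are *adjacent* if they differ only at one agent $k$, with $\|S_k-S_k'\|\le\theta_1$. Let $P_D$ be the law of the run under $D$. For two laws $P,P'$, consider the inequality
$$
P(A)\le e^\epsilon P'(A)+\delta. \tag{4}
$$
It is preserved under monotone limits of $A$. By the monotone class theorem, it therefore suffices to check (4) on events that involve finitely many times.

The proof of [1, Theorem 2] holds $x_k(t)$ and $v_k(t)$ fixed when $D$ is replaced by $D'$, so that only the gain of the current step changes. It then adds up the resulting step budgets. The following definition expresses this comparison in terms of laws.

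**Definition 1 (Common-history DP).** Let $\mathcal T$ be a nonempty set of steps. For adjacent $D,D'$, modify the run under $D$ as follows. For $t\in\mathcal T$, the messages $y_{jk}(t+1)$, $j\in\mathcal N_k$, are centred at $x_k(t)+c(t)K'_{k,t}v_k(t)$, where $K'$ is the gain of $D'$. All other rules, including the state update (3), remain those of $D$. Call the resulting law $P'$. The algorithm is *common-history $(\epsilon,\delta)$-DP on $\mathcal T$* if (4) holds with $P=P_D$ for all adjacent pairs and all events.

**Definition 2 (Closed-loop DP, [3]).** The algorithm is *closed-loop $(\epsilon,\delta)$-DP* if (4) holds with $P=P_D$ and $P'=P_{D'}$ for all adjacent pairs and all events determined by $y$.

### E. Problem Statement

Over the steps under consideration, let $\Delta_K$ bound $\|K_{i,t}-K'_{i,t}\|$ for adjacent databases, and let $\rho_\xi$ bound $\mathbb E\|\xi(t)\|^2$ for all databases. Put $\underline s=\min_js_j$. Let $s$ and $z$ be the maxima of $s_i+s_j$ and $z_i+z_j$ over the edges, and set
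$$
\rho_\eta=2^{\alpha-1}nze^{2\sigma^2}C_0^{-2}\big(\|d\|^\alpha+\rho_\xi^{\alpha/2}\big)+nsN_{\mathcal E}.
$$
The two assertions of [1] are as follows.

1. If $c\in\ell_1$, then $\xi(t)$ converges almost surely (a.s.) and in mean square.

2. For $\delta_t'\in(0,\frac12)$ and a sufficiently large constant $C_\Delta$, the steps $t=0,\ldots,t_f$ have the cumulative privacy budget
$$
\begin{aligned}
\epsilon&=\frac{N_{\mathcal E}C_\Delta}{2\underline s}\sum_tc(t)+N_{\mathcal E}\sqrt{\frac{C_\Delta}{\underline s}}\sum_t\sqrt{c(t)}\,\mathcal Q^{-1}(\delta_t'),\\
\delta&=\frac{2\Delta_K^2N_{\mathcal E}^2(\rho_\xi+\rho_\eta)}{C_\Delta}\sum_tc(t)+N_{\mathcal E}\sum_t\delta_t'.
\end{aligned} \tag{5}
$$
Moreover, $\epsilon<\infty$ and $\delta<1$ are attainable over the infinite horizon when
$$
c(t),\quad\delta_t',\quad\sqrt{c(t)}\,\mathcal Q^{-1}(\delta_t')\ \in\ \ell_1. \tag{6}
$$

## III. Main Results

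The model of Section II, including $1<\alpha\le2$, is assumed throughout.

### A. Convergence Analysis

**Theorem 1.** *If $c\in\ell_1$, then $x(t)$ and $\xi(t)$ are bounded in mean square, and they converge a.s. and in mean square.*

*Proof.* The gains are bounded, $u^{\alpha/2}\le1+u$ for $u\ge0$, and $\omega(t)$ is independent of $x(t)$. Hence (1) and (3) give a constant $C$, not depending on $c$, such that
$$
|x(t+1)-x(t)|_2\le Cc(t)\big(1+|x(t)|_2\big).
$$
Thus $1+|x(t)|_2$ grows by a factor of at most $e^{Cc(t)}$ at step $t$. It follows that $|x(t)|_2$ is bounded and
$$
|x(t+1)-x(t)|_2\le C_1c(t),\qquad C_1=C(1+\|x(0)\|)\,e^{C\sum_qc(q)}. \tag{7}
$$
The increments are therefore absolutely summable in $L^2$. In particular $\mathbb E\sum_t\|x(t+1)-x(t)\|<\infty$, so they are also absolutely summable a.s. Finally, $\xi$ is an affine function of $x$. ∎

The moments of the limit $\xi^*$ can be read off as in [1]. Let $B$ be the incidence matrix, $\mathcal B=B\otimes\mathbf I_n$, $K_t=\operatorname{diag}\{K_{i,t}\}$ and $\Psi_t=\mathcal BK_t\mathcal B^\top$. Put $\Phi(t,q)=(\mathbf I-c(t)\Psi_t)\cdots(\mathbf I-c(q)\Psi_q)$, with $\Phi(t,t+1)=\mathbf I$. For $c\in\ell_1$, these products converge as $t\to\infty$ and their norms have a finite bound $\rho_\Phi$. Let $\rho_{K\mathcal B}=\sup_t\|\mathcal BK_t\|$.

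**Corollary 1.** *If $c\in\ell_1$, then $\mathbb E\xi^*=\Phi(\infty,0)\xi(0)$ and*
$$
\mathbb E\|\xi^*\|^2\le\|\Phi(\infty,0)\xi(0)\|^2+\rho_\Phi^2\rho_{K\mathcal B}^2N_{\mathcal E}^{1-\alpha/2}\rho_\eta\sum_tc^2(t).
$$

*Proof.* Let $\eta$ stack the vectors $\eta_i=\sum_{j\in\mathcal N_i}\eta_{ij}$. By (3),
$$
\xi(t+1)=\Phi(t,0)\xi(0)+\sum_{q\le t}c(q)\Phi(t,q+1)\mathcal BK_q\eta(q),
$$
and the summands are centred and orthogonal. Sum (2) over the links, using $(a+b)^\alpha\le2^{\alpha-1}(a^\alpha+b^\alpha)$, the power-mean inequality $\sum_eu_e^\alpha\le N_{\mathcal E}^{1-\alpha/2}(\sum_eu_e^2)^{\alpha/2}$ over edges, and Jensen's inequality. This gives $\mathbb E\|\eta(q)\|^2\le N_{\mathcal E}^{1-\alpha/2}\rho_\eta$. Now let $t\to\infty$. ∎

*Remark 1.* If $\lambda\mathbf I\preceq\Psi_t\preceq c(t)^{-1}\mathbf I$ for $t\ge t_2$, then $\|\mathbf I-c(t)\Psi_t\|\le e^{-\lambda c(t)}$ for those $t$. This gives the exponential estimate of $\Phi(\infty,0)$ in [1]. The factor $N_{\mathcal E}^{1-\alpha/2}$ equals one for $\alpha=2$. It is missing from [1, Proposition 1], whose proof applies the power-mean inequality without it.

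### B. Privacy Analysis

**Theorem 2.** *Let $\mathcal T$ be a nonempty set of steps for which*
$$
\kappa=\frac{N_{\mathcal E}^2\Delta_K^2(\rho_\xi+\rho_\eta)}{2\underline s}\sum_{t\in\mathcal T}c^2(t)
$$
*is finite. For every $\epsilon>0$, the algorithm is common-history $(\epsilon,\kappa/\epsilon)$-DP on $\mathcal T$. In particular, in the sense of Definition 1:*

1. *The budget (5) holds for every $t_f$ and every $C_\Delta>0$, even with both terms containing $\delta_t'$ deleted.*
2. *If $c\in\ell_1$, every $\delta>0$ is attained over the infinite horizon with a finite $\epsilon$.*

*Proof.* By (2), convexity and Jensen's inequality, each link satisfies $\mathbb E\|\eta_{kj}\|^2\le\rho_\eta$. Hence, by (3),
$$
\mathbb E\|v_k(t)\|^2=\mathbb E\Big\|\sum_{j\in\mathcal N_k}\xi_{kj}\Big\|^2+\sum_{j\in\mathcal N_k}\mathbb E\|\eta_{kj}\|^2\le N_{\mathcal E}(\rho_\xi+\rho_\eta).
$$
Up to a finite time $H$, the laws $P$ and $P'$ of Definition 1 differ only in that some Gaussian means are shifted by $m_t=c(t)(K_{k,t}-K'_{k,t})v_k(t)$. Their log-likelihood ratio is therefore
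$$
L=\ln\frac{dP}{dP'}=\sum_{t\in\mathcal T,\,t<H}\ \sum_{j\in\mathcal N_k}\frac{\|m_t\|^2+2m_t^\top w_{jk}(t+1)}{2s_k}.
$$
Under $P$ the cross terms have mean zero, so $\mathbb EL\le\kappa$. For an event $A$ determined by time $H$, apply $u\le e^u-1$ to $u=\epsilon\mathbf 1_A-L$ and take expectations under $P$:
$$
\epsilon P(A)-\kappa\le\mathbb E\,e^{\epsilon\mathbf 1_A-L}-1=(e^\epsilon-1)P'(A)\le\epsilon e^\epsilon P'(A).
$$
Division by $\epsilon$ gives (4) with $\delta=\kappa/\epsilon$.

The product of the first terms of $\epsilon$ and $\delta$ in (5) is
$$
\frac{N_{\mathcal E}^3\Delta_K^2(\rho_\xi+\rho_\eta)}{\underline s}\Big(\sum_tc(t)\Big)^2\ge\kappa,
$$
and the other two terms are positive. This proves 1). If $c\in\ell_1$, Theorem 1 makes $\kappa$ finite for $\mathcal T=\{0,1,\ldots\}$, which proves 2). ∎

*Remark 2.* The choice $\mathcal T=\{t\}$ gives the step-wise budgets of [1] in the same way. The parameter $C_\Delta$ only moves $(\epsilon,\delta)$ along a hyperbola, and the last two conditions in (6) are not needed.

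### C. Privacy of the Closed Loop

Composition theorems allow a step to depend on earlier *outputs*. The state $x_k(t)$ is not an output, since only noisy copies of it are observed. It depends on the database through all earlier gains, and this discrepancy enters every later message. Theorem 2 therefore does not imply closed-loop DP. Section IV shows that (5) fails under Definition 2, and that (6) does not ensure any nontrivial closed-loop guarantee. The following statement does hold.

**Theorem 3.** *If $\sum_tt\,c(t)<\infty$, then for every $\delta>0$ there is a finite $\epsilon$ such that the algorithm is closed-loop $(\epsilon,\delta)$-DP over the infinite horizon.*

The proof is in the Appendix. It gives no explicit formula for $\epsilon$.

*Remark 3.* Theorem 3 covers every nonincreasing $c$ that satisfies (6), including the sequence $c(t)=1/(20(t+1)^{2.2})$ simulated in [1]. Indeed, (6) forces $\delta_t'\to0$ and hence $\sqrt c\in\ell_1$. Monotonicity then gives $t\,c(t)\le\sqrt{c(t)}\sum_q\sqrt{c(q)}$.

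## IV. Counterexamples

Take $N=2$, $n=1$, $\alpha=2$, $\sigma=0$ and $s_i=z_i=C_0=\theta_1=1$. Let $x(0)=(0,1)$, $d_{12}=-1$, $S_2=1$ and $S_1\in\{1,2\}$. For $c\in\ell_1$, Theorem 1 and the strong law of large numbers show that the running means of the messages converge a.s. to the limit states. The eavesdropper thus learns $x(\infty)$.

### A. The Budget (5) Fails for the Closed Loop

Let $c(t)=\gamma^{t+1}$ with $0<\gamma\le\frac12$, and let $\delta_t'=2^{-t}/100$. Then (6) holds. The constant $C_1$ in (7), and the least admissible values of $\rho_\xi$ and $\Delta_K$, are bounded uniformly in $\gamma$.

Fix $C_\Delta>0$. For small $\gamma$ it meets the requirement $C_\Delta>\sup_t2c(t)|\mathcal N_i|\Delta_K^2(\rho_\xi+\rho_\eta)$ of [1]. As $\gamma\to0$, the infinite-horizon budget (5) tends to $(\epsilon,\delta)=(0,0.02)$.

On the other hand, $v_1(0)\sim\mathcal N(0,2)$, and (7) gives
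$$
x_1(\infty)/\gamma=K_{1,0}v_1(0)+O(\gamma)\longrightarrow TS_1v_1(0)\quad\text{in }L^2.
$$
The probability of the observable event $\{x_1(\infty)>\sqrt2\,T\gamma\}$ therefore tends to $\mathcal Q(1/2)>0.30$ when $S_1=2$, and to $\mathcal Q(1)<0.16$ when $S_1=1$. This violates (4) for small $\gamma$. By the monotone class argument of Section II-D, (5) then also fails for some finite $t_f$.

### B. Condition (6) Allows Exact Recovery of the Ratio

For $l\ge1$, let $t_l=100^l$ and $c(t_l)=4^{-l}$. At all other times let $c(t)=4^{-t}$. Put $\delta_t'=c(t)/100$. Condition (6) holds because $\mathcal Q^{-1}(u)\le\sqrt{2\ln(1/u)}$.

Let $Y_l$ be the mean of $y_{21}(t)$ over $t_l<t\le t_{l+1}$. In $L^2$, the state moves by $O(4^{-t_l})$ within this window by (7), and the averaged noise is $O(10^{-l})$. Hence
$$
U_l:=4^l(Y_l-Y_{l-1})=K_{1,t_l}v_1(t_l)+O(0.4^l)\quad\text{in }L^2.
$$
The errors are summable, so they tend to zero a.s. Moreover,
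$$
v_1(t)=-\xi_{12}(t)+\sqrt{1+(x_1(t)-x_2(t))^2}\;g(t),
$$
where the $g(t)$ are independent standard normal variables. Theorem 1 and the strong law give, a.s.,
$$
\frac1M\sum_{l=2}^MU_l^2\longrightarrow T^2S_1^2\Big(\xi_{12}(\infty)^2+1+(x_1(\infty)-x_2(\infty))^2\Big).
$$
The bracket is positive and known to the eavesdropper, who therefore recovers $S_1$ a.s. No closed-loop guarantee with $\epsilon<\infty$ and $\delta<1$ is possible. The argument is unchanged if $c$ and $\delta'_t$ are scaled down by constant factors.

## V. Conclusion

For $1<\alpha\le2$, the convergence theorem of [1] follows from the summability of the state increments. Its privacy budget, for the common-history comparison used in [1], follows from a single bound on relative entropy. That budget is not valid for two separate closed loops. In the closed-loop setting, a finite $\epsilon$ exists for every $\delta>0$ when $\sum_tt\,c(t)<\infty$. Finding a usable numerical value of this $\epsilon$ remains open.

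## Appendix

### A. Proof of Theorem 3

The idea is to pair each run under $D$ with a run under $D'$ that emits the same messages and ends at the same state.

The following fact is used twice. Suppose that maps $g_t:\mathbb R^{nN}\to\mathbb R^{nN}$ satisfy $\sum_t\operatorname{Lip}(g_t)\le\frac12$. Let $F$ be a composition of the maps $\mathrm{id}+g_t$, or a pointwise limit of such compositions. By induction, $\operatorname{Lip}(F-\mathrm{id})\le e^{1/2}-1<\frac23$. By the contraction principle, $F$ is then a bijection with
$$
\operatorname{Lip}(F)\le2,\qquad\operatorname{Lip}(F^{-1})\le3. \tag{8}
$$

*Step 1: The limit is free of collisions.* Let $\mathcal C$ be the closed null set of states with $x_i=x_j$ for some edge. Write
$$
\eta_{ij}=(s_j+a_{ij}\|x_i-x_j\|^\alpha)^{1/2}g_{ij},\qquad a_{ij}=z_i/(C_0\mathcal X_{ij})^2,
$$
where the $g_{ij}(t)$ are standard normal vectors, independent of each other and of the shadowing. The gains are invertible for large $t$, so $x(t)$ has a density for large $t$.

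For $1<\alpha\le2$, the derivative of $u\mapsto(s_j+au^\alpha)^{1/2}$ is at most $a/\sqrt{s_j}+\sqrt a$. Thus $x(t+1)=x(t)+c(t)h_t(x(t))$ for independent random maps $h_t$, with $\mathbb E\operatorname{Lip}(h_t)$ and $\mathbb E\|h_t(0)\|$ bounded in $t$.

The event $\sum_{t\ge\tau}c(t)\operatorname{Lip}(h_t)\le\frac12$ has probability tending to one as $\tau\to\infty$. On this event the flow from time $\tau$ converges pointwise a.s., and its limit satisfies (8). The preimage of $\mathcal C$ under the limit is then a null set. The event and the flow are independent of $x(\tau)$, which has a density. Letting $\tau\to\infty$ gives $x(\infty)\notin\mathcal C$ a.s.

For large $\tau$, let $\pi_D(y_{<\tau},a)$ be the joint density of $y(0),\ldots,y(\tau-1)$ and $x(\tau)$ under $D$. The messages alone have a positive density, by (1). Since $x(\tau-1)\notin\mathcal C$ a.s., the receiver noise $\zeta(\tau-1)$ makes the conditional law of $x(\tau)$ given $y_{<\tau}$ a mixture of nondegenerate Gaussians. Hence, for almost every $y_{<\tau}$, the function $\pi_D(y_{<\tau},\cdot)$ has a positive lower bound on each compact set.

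*Step 2: A likely event.* Fix $D,D'$ and $\delta\in(0,1)$. By Step 1, there is a compact set $Z$, disjoint from $\mathcal C$, such that for all large $\tau$,
$$
P_D\big(x(t)\in Z\text{ for all }t\ge\tau\big)>1-\delta/3.
$$
Choose $\beta\in(0,1]$ so that the closed $\beta$-neighbourhood $Z^+$ of $Z$ misses $\mathcal C$. Let $\chi$ be a Lipschitz function that equals one on $Z^+$ and has compact support outside $\mathcal C$.

By (1) and (3), $x(t+1)=x(t)+c(t)f_t(x(t))$, where the $i$-th block of $f_t(x)$ is
$$
K_{i,t}\sum_{j\in\mathcal N_i}\big(y_{ij}(t)+d_{ij}-x_i+\|x_i-x_j\|^{\alpha/2}\omega_{ij}(t)\big).
$$
Define $f_t'$ in the same way for $D'$. For fixed $y(t)$ and $\omega(t)$, the maps $\chi f_t$ and $\chi f_t'$ have supremum norm and Lipschitz constant at most $G_t=C_2(1+\|y(t)\|+\|\omega(t)\|)$, for a constant $C_2$. By Theorem 1, $|G_t|_2$ is bounded under $P_D$.

For a horizon $H\ge\tau$, put $r_t=\sum_{q=t}^Hc(q)G_q$. The Cauchy–Schwarz inequality gives, uniformly in $H$,
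$$
\mathbb E\sum_{t=\tau}^H(1+\|w(t)\|)\,r_t=O\Big(\sum_{q\ge\tau}q\,c(q)\Big).
$$
Fix a large $\tau$, and then a large $M\ge1$, both independent of $H$, so that each of the following conditions fails with $P_D$-probability at most $\delta/3$:
$$
\begin{gathered}
x(t)\in Z\quad(\tau\le t\le H),\qquad\sum_{t=\tau}^H(1+\|w(t)\|)\,r_t\le\frac\beta2,\\
\pi_D(y_{<\tau},x(\tau))\le M\inf_{Z^+}\pi_{D'}(y_{<\tau},\cdot).
\end{gathered}
$$
Let $\Omega_0$ be the event that all three hold.

*Step 3: Change of variables.* Condition on $\omega(\tau),\ldots,\omega(H)$, whose law does not depend on the database. The messages $y=(y(0),\ldots,y(H))$ and the point $a=x(\tau)$ determine the states up to time $H$. Their joint density is
$$
p_D(y,a)=\pi_D(y_{<\tau},a)\prod_{t=\tau}^H\varphi\big(y(t)-Jx(t)\big),
$$
where $\varphi$ is the Gaussian density of $w(t)$, and $Jx$ lists the sender's state on each link.

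Fix $y$ and $\omega$ with $r_\tau\le\frac12$, as is the case on $\Omega_0$. Let $F_t$ and $F_t'$ be the flows from time $\tau$ to time $t$ of the recursions with $\chi f$ and $\chi f'$. By (8), $\Theta=(F_H')^{-1}\circ F_H$ is a bi-Lipschitz bijection with $\operatorname{Lip}(\Theta^{-1})\le6$.

On $\Omega_0$, the true states are $x(t)=F_t(a)$. The path $x'(t)=F_t'(\Theta a)$ ends at the same point at time $H$, so $\|x(t)-x'(t)\|\le2r_t\le\beta$. It therefore stays in $Z^+$, and is the true trajectory under $D'$ from $\Theta a$. For a constant $C_3$ depending only on $J$ and $\underline s$,
$$
\sum_{t=\tau}^H\ln\frac{\varphi(y(t)-Jx(t))}{\varphi(y(t)-Jx'(t))}\le C_3\sum_{t=\tau}^H\big(\|w(t)\|r_t+r_t^2\big)\le C_3.
$$
Thus $p_D(y,a)\le Me^{C_3}p_{D'}(y,\Theta a)$ on $\Omega_0$.

Integrate this inequality over $a$; the substitution $a'=\Theta a$ costs a factor of at most $6^{nN}$. Then integrate over $y\in A$ and over $\omega$ to obtain
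$$
P_D(A)\le P_D(A\cap\Omega_0)+\delta\le6^{nN}Me^{C_3}P_{D'}(A)+\delta.
$$
The constant does not depend on $H$, so the inequality extends to the infinite horizon. Taking the maximum over the finitely many pairs $D,D'$ completes the proof. ∎
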